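# Entropy Functions on Two-Dimensional Faces of Polymatroidal Regions of Arbitrary Degree: Classification and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the shape of the entropy region on every 2-dimensional face of the polymatroidal region $\Gamma_n$, for every $n$ and for finite alphabets. Delete the loops of the face, and set aside the all-entropic faces spanned by two rank-one matroids. If the face does not contain $U_{1,n}$, its entropy region is a locally finite union of points, segments, half-lines or half-strips. One algorithm then decides membership for all vectors whose coordinates are rational combinations of logarithms of integers. If the face contains $U_{1,n}$, its entropy region is either the ray of $U_{1,n}$, or a cone $b>ca$ together with a discrete set of boundary points. We prove that the slopes $c$ that occur, over all $n$, are exactly the nonnegative upper semicomputable reals. Consequently, for one fixed large $n$, there is a single 2-dimensional face on which it is undecidable whether an integer polymatroid is entropic. No extreme ray has this property.

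*Index terms:* entropy function, entropy region, polymatroid, quasi-uniform distribution, undecidability.

## I. Introduction

Put $N=N_n=\{1,\dots,n\}$, and let $X=(X_i,i\in N)$ be a random vector with finite alphabets. Its *entropy function* is $\mathbf h(A)=H(X_A)$, $A\subseteq N$, measured in bits. These functions form the *entropy region* $\Gamma_n^*$. Each of them vanishes at $\emptyset$ and satisfies

$$\mathbf h(A)\le \mathbf h(B)\ \ (A\subseteq B),\qquad \mathbf h(A)+\mathbf h(B)\ge \mathbf h(A\cap B)+\mathbf h(A\cup B).$$

These conditions define a polyhedral cone, the *polymatroidal region* $\Gamma_n$. For a face $F$ of $\Gamma_n$, write $F^*=F\cap\Gamma_n^*$.

One approach to $\Gamma_n^*$ is to determine $F^*$ face by face, starting in low dimension. Matúš [4] and Chen and Yeung [5] settled the two nontrivial types of 2-dimensional faces of $\Gamma_3$. Liu and Chen [1] listed the 59 types in $\Gamma_4$ and settled 49 of them, as a step toward the general problem. The remaining ten were settled in [2], [3]. For arbitrary $n$, He and Chen [6] classified the faces spanned by two matroids, with exact regions for some types and inner and outer bounds for others.

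The same few pictures recur throughout these works. This raises two questions. Are they the only pictures, for all $n$ and for rays that need not contain matroids? And can every 2-dimensional face be characterized effectively? We answer both.

Table I gives the classification. A *Boolean function* is a nonzero, nondecreasing, $\{0,1\}$-valued set function vanishing at $\emptyset$. The examples are in the notation of [1].

**Table I. Entropy functions on loopless 2-dimensional faces of $\Gamma_n$**

| Rank-one matroids in $F$ | Non-matroid Boolean function in $\operatorname{span}F$ | Shape of $F^*$ | Example in $\Gamma_4$ | Theorem |
|---|---|---|---|---|
| two | – | all of $F$ | $(U_{1,4},U^1_{1,1})$ | Section IV-A |
| none | no | discrete set | $(U^{123}_{2,3},U^{124}_{2,3})$ | 2 |
| none | yes | parallel segments, points | $(U_{3,4},U^{123}_{2,3})$ | 2 |
| one, not $U_{1,n}$ | no | parallel half-lines | $(U^{123}_{2,3},U^{124}_{1,3})$ | 2 |
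| one, not $U_{1,n}$ | yes | half-strips, half-lines | $(\mathcal W^{14}_2,U^{124}_{1,3})$ | 2 |
| only $U_{1,n}$ | – | cone of slope $c\in[0,\infty]$ | $(U_{3,4},U_{1,4})$ | 3, 4 |

In rows two to five, a finite search locates the pieces in any bounded part of the face. We give no formula for their positions. Such a formula would in particular determine the orders of all finite projective planes.

The last row behaves differently. The slope is $0$ or $\infty$ for all such faces treated in [1] and [6]. We show that every nonnegative upper semicomputable real is a slope, and that no other real is. One 2-dimensional face therefore has an undecidable entropy region, while all extreme rays are decidable.

Undecidability is known for other problems about entropy. Li [7] and Kühne and Yashfe [8] proved it for conditional independence implication. It holds for the recognition of entropic [8] and almost entropic [9] matroids, with $n$ part of the input. R. Chen [10] showed that linear images of $\overline{\Gamma_n^*}$, for a fixed $n$, realize all cones of a given dimension generated by enumerable sets of rational vectors. A linear image leaves many entropies unspecified. In our result all $2^n-1$ entropies are specified, and they range over a face with two parameters. Our results concern $\Gamma_n^*$ itself, and we make no claim about its closure.

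Section II gives the preliminaries and treats extreme rays. Section III studies the plane spanned by a 2-dimensional face. Section IV proves the classification, and Section V constructs faces with a prescribed slope.

## II. Preliminaries

### A. Polymatroids and faces

All set functions vanish at $\emptyset$, and juxtaposition denotes union. The *Shannon measures* are the functionals

$$g(A|K)=g(AK)-g(K),\qquad g(A;B|K)=g(A|K)-g(A|BK).$$

The cone $\Gamma_n$ is defined by the nonnegativity of the *elemental* measures $g(i|N\setminus i)$ and $g(i;j|K)$, where $i\ne j$ and $i,j\notin K$ [11]. A measure is *tight* for a face $F$ if it vanishes on $F$. The space $V=\operatorname{span}F$ is the common zero set of the tight elemental measures, and $F=V\cap\Gamma_n$. If $F$ is the smallest face containing $\mathbf h$, every Shannon measure vanishing at $\mathbf h$ is tight.

Let $e_A$ be the functional $g\mapsto g(A)$ on $V$. An element $i$ is a *loop* of $F$ if $e_i=0$. Deleting a loop gives a face of $\Gamma_{n-1}$ with the same dimension and the same entropy region. For a loopless face, $e_A\ne0$ whenever $A\neq\emptyset$.

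We represent an extreme ray by its minimal integer polymatroid, whose values have greatest common divisor one. The rank-one matroids are

$$\mathbf u_\alpha(A)=\min\{1,|A\cap\alpha|\},\qquad \emptyset\neq\alpha\subseteq N.$$

Each spans an extreme ray, all of whose points are entropic. We write $\mathbf u=\mathbf u_N$ for $U_{1,n}$. For $n\ge2$, the only elemental measures not vanishing at $\mathbf u$ are the $g(i;j)$, which equal one there. A Boolean function $g$ is not a matroid exactly when some $A$ has $g(A)=1$ and $g(k)=0$ for all $k\in A$.

We use two standard facts.

- **(P1)** The sum of two entropy functions is an entropy function.
- **(P2)** If $I(X_A;X_B|X_K)=0$, then every random variable that is a function of both $X_{AK}$ and $X_{BK}$ is a function of $X_K$.

### B. Information density

Let $\mathcal X_A$ be the support of $X_A$. For $x\in\mathcal X_N$, define a set function by

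$$\imath_x(A)=-\log p(x_A).$$

We write $\imath$ for the random set function $\imath_X$, so that $\mathbf h=\mathbb E\,\imath$. The vector $X$ is *quasi-uniform* if $\imath$ is constant. If an event $\mathcal E$ is determined by $X_A$, then

$$\#\{\text{values of }X_A\text{ on }\mathcal E\}=\mathbb E\big[2^{\imath(A)}\mathbf 1_{\mathcal E}\big].\tag{1}$$

We say that $X$ *lies on* $F$ if its entropy function belongs to $F$. The proofs in [1], [4], [5] start by turning information equalities into identities between probabilities. The following lemma is that step for an arbitrary face.

**Lemma 1.** *A random vector $X$ lies on $F$ if and only if $\imath_x\in V$ for every $x\in\mathcal X_N$.*

*Proof.* An elemental measure vanishing at $\mathbf h$ gives $p(x)=p(x_{N\setminus i})$ or $p(x_{iK})p(x_{jK})=p(x_K)p(x_{ijK})$. Taking logarithms, it vanishes at $\imath_x$. Conversely, if all $\imath_x$ are in $V$, then $\mathbf h=\mathbb E\,\imath\in V\cap\Gamma_n$. ∎

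### C. Entropy functions on the extreme rays of $\Gamma_n$

The next theorem is known for matroids [12] and for $n\le4$ [1]. Majenz [13] obtained a closely related flatness result by a differential argument.

**Theorem 1.** *Let $\mathbf r$ be the minimal integer polymatroid of an extreme ray, and suppose it is not a rank-one matroid. Every $X$ with entropy function $a\mathbf r$ is quasi-uniform, and $2^a$ is an integer.*

*Proof.* Delete the loops. Since the ray does not contain $\mathbf u$, some $g(i;j)$ is tight. By Lemma 1, $\imath_x=a(x)\mathbf r$. The coefficient $a(X)$ is a function of each of the independent variables $X_i,X_j$, so it is constant. Thus all $2^{a\mathbf r(A)}=|\mathcal X_A|$ are integers. The values of $\mathbf r$ have greatest common divisor one, so $2^a$ is rational, and hence an integer. ∎

Whether $(\log v)\mathbf r$ is entropic can therefore be decided by searching the arrays with $v^{\mathbf r(N)}$ rows.

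## III. Two-dimensional faces of $\Gamma_n$

In this section $F$ is a loopless 2-dimensional face.

**Lemma 2.** *Suppose $\mathbf u\notin F$. There are sets $A_1,A_2$ and a rational basis $g_1,g_2$ of $V$, dual to $e_{A_1},e_{A_2}$, with the following properties.*

1. *For every $X$ on $F$, the variables $s=\imath(A_1)$ and $t=\imath(A_2)$ are independent, and $\imath=sg_1+tg_2$.*
2. *Every Boolean function in $V$ is $g_1$ or $g_2$.*
3. *At most one Boolean function in $V$ is not a matroid.*

*Proof.* Some $g(i;j)$ is tight. Put $A_2=\{j\}$. If $e_i,e_j$ are linearly independent, put $A_1=\{i\}$. Otherwise take any $A_1$ for which $e_{A_1},e_j$ are linearly independent. In the second case $t$ is a function of both $X_i$ and $X_j$, so it is constant. Together with Lemma 1, this proves 1).

A Boolean $g\in V$ satisfies $g(i)+g(j)=g(ij)\le1$. It therefore vanishes at $i$ or at $j$, and in the second case at both. Expanding $g$ in the dual basis gives 2).

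Suppose both $g_1$ and $g_2$ are Boolean and neither is a matroid. There is a minimal set $A$ with $g_1(A)=1$ that has at least two elements. Since there are no loops, $g_2(k)=1$ for each $k\in A$. For $\mathbf h=ag_1+bg_2\in F$, the inequality $\mathbf h(A)\le \mathbf h(k)+\mathbf h(A\setminus k)$ gives $a\le b$. By symmetry $b\le a$, contradicting $\dim F=2$. ∎

We keep this notation whenever $\mathbf u\notin F$. The conclusions are symmetric in the two coordinates, so we may interchange them.

**Lemma 3.** *Suppose $\mathbf u\notin F$, and let $X$ lie on $F$.*

1. *If $s$ is not constant and $g(k;l)$ is tight, then $g_1(k)g_1(l)=0$.*
2. *If $g_1$ is not Boolean, then $s$ is a function of $X_K$ for some nonempty $K$ with $g_1(K)=0$.*

*Proof.* 1) Otherwise, rescaling $\imath(k)$ and $\imath(l)$ gives independent variables $s+\beta t$ and $s+\beta't$. With positive probability the first is maximal and the second is minimal. The support of $(s,t)$ is a product set, so on that event $s$ is both maximal and minimal. This is a contradiction.

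2) Suppose there is no such $K$. Then $s$ is not constant, since otherwise $K=A_2$ would do. Put $\mathcal K=\{A:g_1(A)\ne0\}$. If $K\notin\mathcal K$ is nonempty, then $g_2(K)\neq0$, so $X_K$ determines $t$. If $A\in\mathcal K$, then $(X_A,t)$ determines $s$. By our supposition, it follows that $\mathcal K$ is closed under supersets.

We show that the indicator $\chi$ of $\mathcal K$ lies in $V$. A tight measure $g(k|N\setminus k)$ vanishes at $\chi$ because it vanishes at $g_1$. Consider a tight $g(k;l|K)$. It vanishes at $\chi$ if $K\in\mathcal K$. It also does if $kK\notin\mathcal K$, since then $g_1(klK)=g_1(lK)$, and likewise if $lK\notin\mathcal K$.

In the remaining case $K\notin\mathcal K$ and $kK,lK\in\mathcal K$. By 1), $K$ is nonempty. Both $X_{kK}$ and $X_{lK}$ then determine $s$, so $X_K$ does too, by (P2). This case is therefore excluded.

Thus $\chi\in V$. As $\chi(A_1)=1$ and $\chi(A_2)=0$, we get $g_1=\chi$, which is Boolean. ∎

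**Lemma 4.** *Suppose $\mathbf u_\alpha$ is the only rank-one matroid in $F$. Let $X$ lie on $F$, and let $k\in\alpha$.*

1. *If $\alpha=N$, then $\imath$ is a function of $X_k$.*
2. *If $\alpha\neq N$ and the coordinates are numbered so that $g_1=\mathbf u_\alpha$, then $s$ is a function of $X_k$.*

*Proof.* Suppose the assertion fails. In either case, $X_k$ does not determine $\imath$. Let

$$\Pi=\{l:e_l=e_k=e_{kl}\}.$$

For nonempty $A\subseteq\Pi$ we have $e_A=e_k$, and $X_A$ and $X_k$ determine each other.

If $l\notin\Pi$, the functionals $e_k,e_l,e_{kl}$ are nonzero and not all equal. At $\mathbf u_\alpha$, the first and third equal one, and the second equals zero or one. They therefore span $V^*$, so $X_{kl}$ determines $\imath$.

Next, no tight measure $g(l;l')$ has $l\in\Pi$. In case 1), no such measure is tight at all. In case 2), the variable $\imath(k)=s+g_2(k)t$ does not determine $s$. Hence $g_2(k)\ne0$ and neither $s$ nor $t$ is constant. Lemma 3, applied to both coordinates, would give $g_1(l')=g_2(l')=0$, making $l'$ a loop.

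Let $d$ be the indicator of the nonempty subsets of $\Pi$. We check that $d\in V$.

- If $g(l|N\setminus l)$ is tight, then $X_{N\setminus l}$ determines $\imath$. Hence $d(N\setminus l)=d(N)=0$.
- If $g(l;l'|K)$ is tight and $K=\emptyset$ or $K\not\subseteq\Pi$, all four values of $d$ are zero.
- If it is tight and $\emptyset\ne K\subseteq\Pi$, then (P2) shows that one of $l,l'$, say $l$, is in $\Pi$. Hence $d(lK)=d(K)$ and $d(ll'K)=d(l'K)$.

In case 1), $\mathbf u-d=\mathbf u_{N\setminus\Pi}$ is a second rank-one matroid in $F$. In case 2), both $g_1$ and $g_2$ are nonzero on nonempty subsets of $\Pi$, so $d(A_1)=d(A_2)=0$. Then $d=0$, although $d(k)=1$. Both cases are contradictory. ∎

## IV. Characterization of entropy functions on two-dimensional faces of $\Gamma_n$

### A. All-entropic faces

If both extreme rays of $F$ contain rank-one matroids, then $F^*=F$ by (P1), as in [1]. We now assume that $F$ contains at most one rank-one matroid.

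### B. Entropy functions on the faces not involving $U_{1,n}$

Let $F_0$ be the ray of the rank-one matroid in $F$, or $\{0\}$ if there is none. A segment may consist of one point.

**Theorem 2.** *Let $F$ be a loopless 2-dimensional face with $\mathbf u\notin F$ that contains at most one rank-one matroid. For every positive integer $B$, there are finitely many closed segments $S_1,\dots,S_L$ such that, for $\mathbf h\in F$ with $\mathbf h(N)\le B$,*

$$\mathbf h\in F^*\iff \mathbf h\in\bigcup_{l=1}^L(S_l+F_0).$$

*If $V$ contains a Boolean function that is not a matroid, the segments are parallel to it. Otherwise they are points. In particular, $F^*$ is closed.*

*Moreover, there is an algorithm that decides whether $\mathbf h\in F^*$, given such a face $F$ and a vector $\mathbf h$ whose coordinates are rational linear combinations of logarithms of positive integers.*

*Proof.* Let $X$ have entropy function $\mathbf h\in F$ with $\mathbf h(N)\le B$. A quantity is called *bounded* if it has an upper bound computable from $F$ and $B$.

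**Claim 1.** *If $g_1$ is not Boolean, the probabilities of $X_{A_1}$ are rational with bounded denominators. If $g_1$ is not a rank-one matroid, then $\mathbb E\,2^{g_1(A)s}$ is bounded for every $A$. The same holds for the second coordinate.*

*Proof of Claim 1.* Fix a value $\tau$ of $t$ with $0\le\tau\le\mathbb E t\le B$. If $K\ne\emptyset$ and $g_1(K)=0$, then $X_K$ determines $t$. Each of its values on $\{t=\tau\}$ has probability $2^{-g_2(K)\tau}$, so their number $D_K$ is bounded.

Suppose $g_1$ is not Boolean, and take $K$ from Lemma 3. For each value $\sigma$ of $s$, the probability $\Pr(s=\sigma)=\Pr(s=\sigma\mid t=\tau)$ is a positive multiple of $1/D_K$. Since $\mathbb Es\le B$, we get $0\le\sigma\le BD_K$. The number $\nu\le2^\sigma$ of values of $X_{A_1}$ on $\{s=\sigma\}$ is thus bounded. Each has probability $\Pr(s=\sigma)/\nu$. Both assertions follow in this case.

Suppose $g_1$ is Boolean but not a matroid. Take $A$ with $g_1(A)=1$ and $g_1(k)=0$ for $k\in A$. By (1) and independence,

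$$\mathbb E[2^s]\,\Pr(t=\tau)\,2^{g_2(A)\tau}\le\prod_{k\in A}D_k.$$

As $\Pr(t=\tau)\ge2^{-\tau}$, the quantity $\mathbb E\,2^s$ is bounded. This suffices, since $g_1$ takes only the values $0$ and $1$. ∎

By Lemma 2, we can number the coordinates so that $g_2$ is not a rank-one matroid, and either $g_1$ spans $F_0$, or $F_0=\{0\}$ and $g_1$ is not Boolean.

**Claim 2.** *There is $X'$ on $F$, with entropy function $\mathbf h'$, such that $\mathbf h\in\mathbf h'+F_0$ and the probabilities of $X'_{A_1}$ are rational with bounded denominators.*

*Proof of Claim 2.* If $F_0=\{0\}$, take $X'=X$ and use Claim 1. Otherwise $g_1=\mathbf u_\alpha$. Put $\beta=N\setminus\alpha$, so that $A_2\subseteq\beta$. By Claim 1, $|\mathcal X_\beta|=\mathbb E\,2^{g_2(\beta)t}$ is bounded.

Let $\sigma_l$ be the values of $s$, and let $\pi_l$ be their probabilities. Let $\nu_l=\pi_l2^{\sigma_l}$ be the number of values of $X_{A_1}$ on $\{s=\sigma_l\}$. For $y\in\mathcal X_\beta$, with $\tau$ the corresponding value of $t$, put

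$$\mu_l(y)=\frac{\Pr(X_\beta=y\mid s=\sigma_l)}{\Pr(X_\beta=y)}=\frac{\Pr(X_\beta=y\mid s=\sigma_l,\,t=\tau)}{\Pr(X_\beta=y\mid t=\tau)}.$$

Given $t$, the variable $X_\beta$ is uniform. Given $(s,t)=(\sigma_l,\tau)$, the vector $X$ is uniform on at most $\nu_l\,\mathbb E\,2^{g_2(N)t}$ points, by (1). Hence the entries of $\mu_l$ are rationals in $[0,|\mathcal X_\beta|]$, with denominators at most a bounded multiple of $\nu_l$.

Consider the polytope

$$\Big\{\pi'\ge0:\ \sum_l\pi'_l\mu_l=\mathbf 1\Big\}.$$

It contains $\pi$ and consists of probability vectors. Let $X'$ be the mixture, with weights $\pi'_l$, of the conditional laws of $X$ given $s=\sigma_l$. The law of $X_\beta$ is unchanged. By Lemma 4, every marginal probability on a set meeting $\alpha$ is multiplied by $\pi'_l/\pi_l$. So $\imath_x$ changes by a multiple of $\mathbf u_\alpha$, and $X'$ lies on $F$ by Lemma 1.

We have $\mathbf h'(A_2)=\mathbf h(A_2)$, while $\mathbf h'(A_1)=\sum_l\pi'_l\log(\nu_l/\pi'_l)$ is concave in $\pi'$. Choose a vertex with $\mathbf h'(A_1)\le \mathbf h(A_1)$. Then $\mathbf h\in\mathbf h'+F_0$.

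Discard the indices with $\pi'_l=0$. The remaining $\mu_l$ are linearly independent, so there are at most $|\mathcal X_\beta|$ of them. Order them so that $\nu_1\le\nu_2\le\cdots$, and suppose $\nu_1,\dots,\nu_{l-1}$ are bounded. There is then a computable finite list of possibilities for $\mu_1,\dots,\mu_{l-1}$. Their span does not contain $\mathbf 1$, by linear independence, so its distance from $\mathbf 1$ has a computable positive lower bound. The same then holds for $\sum_{j\ge l}\pi'_j$. Since

$$\Big(\sum_{j\ge l}\pi'_j\Big)\log\nu_l\le \mathbf h'(A_1)\le B,$$

the number $\nu_l$ is bounded. By induction all $\nu_l$ are bounded. Finally, $\pi'$ is the unique solution of a rational system of bounded size and height. The probabilities $\pi'_l/\nu_l$ therefore have bounded denominators. ∎

Replace $X$ by $X'$. Now $s$ takes values in a computable finite list of logarithms of rationals. Moreover,

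$$|\mathcal X_A|=\mathbb E\big[2^{g_1(A)s}\big]\,\mathbb E\big[2^{g_2(A)t}\big]\tag{2}$$

is bounded for every $A$.

Suppose $g_2$ is not Boolean. By Claim 1, the law of $t$ also has bounded denominators. Since $X$ is uniform given $(s,t)$, so does the law of $X$. We take for the $S_l$ the entropy functions of the finitely many such laws on $F$.

Suppose $g_2$ is Boolean. The second factor in (2) is $1$ or $|\mathcal X_{A_2}|$. Thus $\sum_\sigma\Pr(s=\sigma)2^{g_1(A)\sigma}$ is rational. Its terms are positive real radicals of rationals. A Galois automorphism fixes the sum and multiplies each term by a root of unity, so by the triangle inequality it fixes each term. Hence all the numbers $\gamma_A(x)=2^{-g_1(A)s(x)}$ are rational.

Fix the support $\mathcal X_N$ and the function $s$ on it. The law of $X$ solves the system

$$\sum_{x'\in\mathcal X_N:\ x'_A=x_A}p(x')=\gamma_A(x)\left(\frac{p(x)}{\gamma_N(x)}\right)^{g_2(A)},\qquad A\subseteq N,\ x\in\mathcal X_N.\tag{3}$$

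The exponents are $0$ or $1$, so this is a rational linear system. Every positive solution is a distribution with all $\imath_x\in V$, and its marginal on $A_1$ is fixed. The nonnegative solutions form a polytope, in which the positive ones are dense. Their entropy functions therefore form a closed segment in $F^*$ parallel to $g_2$.

Up to relabeling, there are finitely many choices of $(\mathcal X_N,s)$ within our bounds. We take the segments of all choices for which (3) is rational and has a positive solution. In both cases $S_l+F_0\subseteq F^*$ by (P1). This proves the description of $F^*$.

It remains to decide membership. All the lists above are computable. The endpoints of a segment correspond to the minimum and maximum of $H(p)$ on the polytope. The minimum is attained at a rational vertex. The maximizer is the unique positive solution of (3) with $\prod_xp(x)^{d_x}=1$ for all $d$ in an integer basis of the direction space of (3). It is therefore algebraic and can be computed exactly.

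Testing $\mathbf h\in S_l+F_0$ now amounts to finding the signs of linear forms in logarithms of positive algebraic numbers, with real algebraic coefficients. By Baker's theorem [14, Theorem 3.1], such a form is either zero or exceeds an effectively computable positive number in absolute value. Its sign can thus be computed. ∎

### C. Entropy functions on the faces involving $U_{1,n}$

For a face $F=(\mathbf r,\mathbf u)$, with $\mathbf r$ a minimal integer polymatroid, write $(a,b)$ for $a\mathbf r+b\mathbf u$, where $a,b\ge0$. A real $c$ is *upper semicomputable* if an algorithm enumerates the rationals greater than $c$.

**Theorem 3.** *Let $F=(\mathbf r,\mathbf u)$ be a 2-dimensional face, where $\mathbf r$ is not a rank-one matroid. Define its slope $c$ as the infimum of $b/a$ over the quasi-uniform points with $a>0$, with $\inf\emptyset=\infty$. Every quasi-uniform point has $2^a\in\mathbb Z$.*

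*If $c=\infty$, then $F^*$ is the ray of $\mathbf u$. Otherwise $c$ is upper semicomputable, and for some set $\mathcal V$ of positive integers,*

$$F^*=\{(a,b):b>ca\}\cup\{(\log v,\,c\log v):v\in\mathcal V\}.$$

*In the latter case, the entropic points with $b=ca$ are quasi-uniform.*

*Proof.* For a quasi-uniform vector and $\emptyset\ne A\subseteq B$, the number $2^{a(\mathbf r(B)-\mathbf r(A))}$ counts the extensions of a value of $X_A$ to a value of $X_B$. Some facet contains $\mathbf r$ but not $\mathbf u$, so $\mathbf r(i)=\mathbf r(ij)-\mathbf r(j)$ for some $i\ne j$. A common divisor of the differences $\mathbf r(B)-\mathbf r(A)$ therefore divides every value of $\mathbf r$. As in Theorem 1, $2^a$ is an integer.

Let $X$ lie on $F$. By Lemma 4, every $X_k$ determines $\imath$. Given $\imath=\tau$, the vector $X$ is thus quasi-uniform, with entropy function

$$\mathbf h_\tau=\tau+\log\Pr(\imath=\tau)\,\mathbf u\in V\cap\Gamma_n=F.$$

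Averaging gives

$$\mathbf h=\sum_\tau\Pr(\imath=\tau)\,\mathbf h_\tau+H(\imath)\,\mathbf u.$$

If $c=\infty$, it follows that $a=0$. Otherwise $b\ge ca+H(\imath)$. In particular, $b=ca$ forces $X$ to be quasi-uniform.

For the converse we use the mixing construction of Matúš [15]. Let $a>0$ and $b>ca$, and take an entropic $(a_0,b_0)$ with $a_0>0$ and $b_0/a_0<b/a$. With probability $\varepsilon=a/(Ma_0)$, use $M$ independent copies of its random vector. Otherwise give all variables a new symbol. This yields the point

$$\big(a,\ ab_0/a_0+H(\varepsilon,1-\varepsilon)\big).$$

For large $M$ its second coordinate is below $b$, and we add a multiple of $\mathbf u$.

Finally, the quasi-uniform distributions on $F$ can be enumerated, and each has computable $b/a$. So the rationals greater than $c$ can be enumerated. ∎

## V. Two-dimensional faces with a prescribed slope

By [1], the face $(V_8^{12},U_{1,4})$ has slope $\infty$. We show that every finite slope permitted by Theorem 3 also occurs.

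**Theorem 4.** *For every upper semicomputable $c\ge0$, there are $n$ and a 2-dimensional face $F=(\mathbf r,\mathbf u)$ of $\Gamma_n$ such that*

$$F^*=\{(a,b):b>ca\}\cup\{(0,0)\}.$$

**Corollary 1.** *There are a fixed $n$ and a fixed 2-dimensional face $(\mathbf r,\mathbf u)$ of $\Gamma_n$ for which no algorithm decides, given positive integers $a,b$, whether $a\mathbf r+b\mathbf u$ is entropic.*

*Proof.* Let $\mathcal H\subseteq\{1,2,\dots\}$ be the halting set, and take $c=\frac13-\sum_{j\in\mathcal H}4^{-j}$. This number is upper semicomputable. Deciding $b>ca$ would compute $c$ to any precision, and hence decide $\mathcal H$. ∎

The proof of Theorem 4 has three parts. Subsection A turns a partial list of entropy constraints into a face. Subsection B shows that such constraints can force finite fields satisfying prescribed identities. Subsection C uses these fields to make an event rare, which forces $b$ to be large.

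### A. From partial specifications to faces

A *specification* consists of a finite set $J$, a family $\Delta$ of nonempty subsets of $J$, and a function $\delta:\Delta\to\mathbb Z_{\ge0}$. The family contains all singletons and is closed under nonempty subsets.

A *model of order* $v\in\{2,3,\dots\}$ is a finite nonempty set $\Omega$ with functions $Z_j$, $j\in J$, such that every nonempty fiber of $Z_C$ has $v^{\delta(C)}$ elements, for all $C\in\Delta$. We give $\Omega$ the uniform distribution. Nothing is required of the sets outside $\Delta$.

**Lemma 5.** *Suppose a specification with $\delta\not\equiv0$ has a model whose order is a power of two. Then there are a face $F=(\mathbf r,\mathbf u)$ as in Theorem 3 and an integer $\kappa$ with the following properties.*

1. *For every model whose order $v$ is a power of two, the point $(\log v,\ \log|\Omega|-\kappa\log v)$ is entropic.*
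2. *Suppose that, in such a model, $\min_{j,j'\in J}I(Z_j;Z_{j'})$ is attained at a pair in $\Delta$. Then this minimum equals $\log|\Omega|-\kappa\log v$.*
3. *Every quasi-uniform point of $F$ with $a>0$ equals $(\log v,\ \log|\Omega|-\kappa\log v)$ for some model of some order $v$.*

*Proof.* We use additive secret sharing [16] so that every unspecified set of variables reveals the whole sample point.

*Construction.* Take a model of order $v=2^d$, and put $G=\mathbb F_2^d$. Let $O$ be uniform on $\Omega$, and let $\theta$ be uniform on $G$ and independent of $O$. For each $C\in\Delta$, choose functions $z_{C,i}:\Omega\to G$, $1\le i\le\delta(C)$, that together map each fiber of $Z_C$ bijectively onto $G^{\delta(C)}$. Introduce new indices for the variables

$$(Z_C,\theta),\qquad (Z_C,z_{C,i}),\qquad (Z_C,\theta+z_{C,i}).\tag{4}$$

Let $C^+$ be $C$ together with these indices, and put $J^+=\bigcup_CC^+$. We write $Z_j$ for the variable with index $j\in J^+$.

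Put $D=|J|+\max\delta$. Greedy coloring gives a map $\sigma:\Omega\to G^D$ that is injective on every fiber of every $Z_j$, $j\in J$.

The *participants* are the elements of $J^+\times\{1,2,3\}$. A set of participants is *unqualified* if its projection to $J^+$ lies in some $C^+$, and *qualified* otherwise. For each qualified set, independently, split $\sigma(O)$ into uniformly random additive shares, one for each member. Each share consists of $D$ *digits* in $G$. The digits held by an unqualified set are independent, uniform, and independent of $(O,\theta)$.

Let $Y_{j,\epsilon}$ consist of $Z_j$ and all the shares of participant $(j,\epsilon)$. Add the *auxiliary* variables

$$O,\qquad (O,\theta),\qquad (O,\lambda),\qquad (O,\lambda+\theta),$$

where $\lambda$ runs over all digits. This defines a random vector $Y$, whose length $n$ depends only on the specification. We use the auxiliary variables as their own indices.

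*The entropy function.* Let $A$ be a nonempty set of indices. If $A$ contains an auxiliary variable or a qualified set, then $Y_A$ determines $O$. Given $O$, it is equivalent to a list of $\mathbb F_2$-linear forms in $\theta$ and the freely chosen digits.

Otherwise $A$ is unqualified. There is then $C\in\Delta$ such that

$$A\subseteq C^+\times\{1,2,3\}\quad\text{and}\quad Y_A\text{ determines }Z_C.\tag{5}$$

Indeed, if the projection of $A$ lies in $J$, take it as $C$. If not, it contains an index from (4), which identifies $C$. We have $H(Z_C)=\log|\Omega|-d\delta(C)$. Given $Z_C$, the variable $Y_A$ is again equivalent to a list of linear forms in independent uniform elements of $G$.

In both cases the forms depend only on the specification. So $Y$ has entropy function

$$\mathbf h=d\rho+\log|\Omega|\,\mathbf u,\tag{6}$$

where $\rho$ is an integer-valued function that does not depend on the model. Note that $\rho(O)=0$ and $\rho((O,\theta))=1$.

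*The dimension of the face.* Let $F$ be the smallest face containing $\mathbf h+\mathbf u$. Then $\rho,\mathbf u\in V$. Every Shannon measure with a nonempty conditioning set that vanishes for $Y$ is tight. To prove $\dim V=2$, take $g\in V$ with $g(O)=g((O,\theta))=0$. We show that $g=0$.

We use a triangle rule. Let $K\neq\emptyset$, and let $p_1,p_2,p_3$ index variables that are pairwise independent given $Y_K$. Suppose each has zero $g$-increment given $K$ and the other two. Then $g(p_1p_2p_3|K)$ is the sum of any two of the numbers $g(p_i|K)$, so these three numbers are equal.

Apply the rule to $(O,\theta),(O,\lambda),(O,\lambda+\theta)$ given $O$. It shows that every auxiliary variable has zero increment given $O$. Given $O$, each $Y_A$ is equivalent to an independent family of auxiliary variables. Hence

$$g(A)=0\quad\text{whenever }Y_A\text{ determines }O.\tag{7}$$

It follows from (7) that $g(p|A)=0$ whenever $A\ne\emptyset$ and $Y_p$ is independent of $O$, or of $(O,\theta)$, given $Y_A$. In particular,

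$$g(p|A)=0\quad\text{if }A\neq\emptyset,\ p=(j,\epsilon),\ Ap\text{ is unqualified, and }Y_A\text{ determines }Z_j.\tag{8}$$

Fix $C\in\Delta$, and put $K=C\times\{1,2,3\}$ and $K^+=C^+\times\{1,2,3\}$. A participant holding $(Z_C,\theta)$ is independent of $O$ given $Y_K$, so it has zero increment given $K$. The triangle rule for (4), whose hypotheses hold by (8), now gives $g(p|K)=0$ for all $p\in K^+$.

Let $K\subseteq A\subseteq K^+$ and $p=(j,\epsilon)\in K^+\setminus A$. By linearity, either $Y_A$ determines $Z_j$, or $Y_p$ is independent of $Y_A$ given $Y_K$. In both cases $g(p|A)=0$. Starting from any set $A$ as in (5), we can therefore add first $K$ and then the rest of $K^+$ without changing $g$. Since $Y_{K^+}$ determines $O$, (7) gives $g(A)=0$. Thus $g=0$.

Put $\kappa=-\min_{p\ne q}\rho(p;q)$ and $\mathbf r=\rho+\kappa\mathbf u$. All the other elemental measures are nonnegative at $\rho$ and vanish at $\mathbf u$. So $F$ is spanned by $\mathbf r$ and $\mathbf u$. The integer polymatroid $\mathbf r$ is minimal because $\mathbf r((O,\theta))-\mathbf r(O)=1$. Its rank is at least $1+\max\delta\ge2$.

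Now 1) follows from (6). The second coordinate of $\mathbf h$ is $\min_{p\ne q}I(Y_p;Y_q)$. Every $Y_p$ determines some $Z_j$ with $j\in J$, and $I(Y_{j,1};Y_{j',2})=I(Z_j;Z_{j'})$ when $\{j,j'\}\in\Delta$. This proves 2).

*Recovering a model.* Now let $Y$ be any quasi-uniform vector with entropy function $a\rho+\tau\mathbf u$, where $a>0$. By Theorem 3, $v=2^a$ is an integer. Let $\Omega$ be the support of $Y_O$, so that $|\Omega|=2^\tau$.

For $j\in J$, any two of $Y_{j,1},Y_{j,2},Y_{j,3}$ are independent given the third. We extract their common part by the standard double Markov argument; compare [1, Lemma 3]. Let $Z_j$ be the conditional law of $Y_{j,1}$ given $Y_{j,2}$. It is also the conditional law of $Y_{j,1}$ given $Y_{j,3}$. By (P2) it is a function of $Y_{j,1}$. Since $Y_{j,1},Y_{j,2}$ are independent given $Y_O$, it is also a function on $\Omega$. By definition, $H(Y_{j,1}|Z_j)=H(Y_{j,1}|Y_{j,2})$.

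For $C\in\Delta$, write $Y^\epsilon=Y_{C\times\{\epsilon\}}$. Then

$$H(Y^1|Y^2)\le H(Y^1|Z_C)\le\sum_{j\in C}H(Y_{j,1}|Y_{j,2})=H(Y^1|Y^2),$$

where the last equality is an identity for $\rho$. So $Y^1,Y^2$ are independent given their common function $Z_C$. By quasi-uniformity,

$$p(z_C)=\frac{p(y^1)p(y^2)}{p(y^1,y^2)}=2^{-I(Y^1;Y^2)}=2^{-\tau}v^{\delta(C)}.$$

Thus $(\Omega,Z)$ is a model of order $v$, which proves 3). ∎

### B. Forcing finite fields

Consider expressions built from variables $x_1,\dots,x_p$, the symbols $0,1,+,\cdot$, and finitely many further function symbols. One of these is an $m$-ary symbol $\pi$. We take $p$ to be at least $3$ and at least every arity. Let $\Sigma$ be a finite set of identities of the form $f=0$. Suppose that, for every $d\ge1$, an interpretation of the symbols on $\mathbb F_{2^d}$ satisfying $\Sigma$ has been fixed.

We use $k=2p+5$ coordinates

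$$x_1,\dots,x_p,\quad y_1,\dots,y_p,\quad x_0,\quad z,z',\quad w_1,w_2.$$

A *term* is a sequence of functions $\mathbb F_{2^d}^k\to\mathbb F_{2^d}$, one for each $d$. Terms form a commutative ring, and each expression defines a term. We abbreviate $\pi(x_1,\dots,x_m)$ to $\pi$. A tuple of $j$ terms is *free* if it is uniformly distributed on $\mathbb F_{2^d}^j$ for every $d$. It *determines* a term if that term is a function of it for every $d$.

Let $\mathcal Y$ be a finite set of terms. A *realization of $\mathcal Y$ of order $v$* is a set of $v^k$ equally likely points, carrying a function $[f]$ for each free $f\in\mathcal Y$. For every free tuple $(f_1,\dots,f_j)$ from $\mathcal Y$ we require:

- **(R1)** The functions $[f_1],\dots,[f_j]$ are independent, and each is uniform on $v$ values.
- **(R2)** If the tuple determines a free $f\in\mathcal Y$, then $[f]$ is a function of $[f_1],\dots,[f_j]$.

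**Lemma 6.** *There is a finite set $\mathcal Y$, containing the coordinates and $w_1+\pi z$, with the following property. For every realization of order $v\ge2$, there are finite fields $\mathbb K_1,\dots,\mathbb K_l$ of characteristic two, each with an interpretation satisfying $\Sigma$, such that $\prod_i|\mathbb K_i|=v$. Moreover, $[w_1]$ and $[w_1+\pi z]$ induce the same partition on exactly*

$$\prod_i\big|\pi_{\mathbb K_i}^{-1}(0)\big|$$

*of the $v^m$ fibers of $([x_1],\dots,[x_m])$.*

The recovery of a group in Step 1 goes back to Matúš [12], and Li [7] encodes its endomorphisms by random variables. Here the endomorphisms depend on other coordinates, and we use the bijectivity of squaring to force that dependence. The use of the Frobenius map to escape linear representations is familiar from algebraic matroids [17].

*Proof.* Let $\mathcal B$ contain the terms $1,x_1,\dots,x_p,y_1,\dots,y_p$, all subexpressions of $\Sigma$, and $\phi(x_1,\dots,x_j)$ and $\phi(y_1,\dots,y_j)$ for each $j$-ary further symbol $\phi$. For each of these expressions of the form $\phi(f_1,\dots,f_j)$ in the variables $x_i$, choose terms $g_i$ depending only on $x_1,\dots,x_p,y_1,\dots,y_p$ such that

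$$\phi(f_1,\dots,f_j)+\phi(y_1,\dots,y_j)=\sum_{i=1}^j(f_i+y_i)g_i.\tag{9}$$

This can be done pointwise in a field, because the left side vanishes wherever all $f_i+y_i$ do. Add these $g_i$ to $\mathcal B$.

Let $\mathcal T$ be the $\mathbb F_2$-span of the products of at most three elements of $\mathcal B\cup\{x_0,z,z'\}$. Let $\mathcal Y$ be the span of $\mathcal T,w_1,w_2$. Fix a realization of $\mathcal Y$.

*Step 1: the additive group.* Consider the nonzero $\mathbb F_2$-linear forms $\ell$ in the coordinates. Fix a base point of the realization, and call the value of each $[\ell]$ there $0$. For $\ell\ne\ell'$, the condition $[\ell+\ell']=0$ defines a bijection between the values of $[\ell]$ and those of $[\ell']$.

These bijections compose consistently. For linearly independent $\ell,\ell',\ell''$, every value of $[\ell]$ occurs together with $[\ell+\ell']=[\ell'+\ell'']=0$, and then $[\ell+\ell'']=0$ by (R2). For a dependent triple, pass through a form outside its span. We can thus identify all the value sets with one set $G$, so that

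$$[\ell]=[\ell']\iff[\ell+\ell']=0.$$

Write $[\ell+\ell']=[\ell]\circ_{\ell,\ell'}[\ell']$. For an independent triple, $[\ell']=[\ell'']$ implies $[\ell+\ell']=[\ell+\ell'']$, so $\circ_{\ell,\ell'}=\circ_{\ell,\ell''}$. The first index can be changed in the same way. Hence there is a single operation. It is commutative, associative and cancellative, and $a\circ a=0$. So $G$ is an elementary abelian 2-group, which we write additively. The coordinates identify the realization with $G^k$, and $[\ell]=\ell$.

*Step 2: transferring terms to $G$.* Let $\xi$ denote all the coordinates except $w_1,w_2$. Let $f\in\mathcal T$ and $w\in\{w_1,w_2,w_1+w_2\}$. By (R1) and (R2), $[w+f]=\varphi_w(\xi,w)$, where each $\varphi_w(\xi,\cdot)$ is a bijection onto the $v$ values.

For a second choice $w'\ne w$, the pairs $(w+f,w+w')$ and $(w'+f,w+w')$ are free and determine each other. Hence, for every $b\in G$,

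$$\varphi_w(\xi,a)=\varphi_w(\xi',a')\iff\varphi_{w'}(\xi,a+b)=\varphi_{w'}(\xi',a'+b).$$

So the three maps $\varphi_w$ induce the same partition, and this partition is invariant under translation of the last argument. Define $\hat f$ by $\varphi_w(\xi,\hat f(\xi))=\varphi_w(0,0)$. Then $\hat f(0)=0$, and $[w+f]$ induces the same partition as $w+\hat f(\xi)$. In particular, $\hat\ell=\ell$ for linear forms.

The free pair $(w_1+f,w_2+g)$ determines $w_1+w_2+f+g$. So $w_1+w_2+\widehat{f+g}$ is a function of $w_1+\hat f$ and $w_2+\hat g$. Setting $\xi=0$ shows that this function is addition. Thus

$$\widehat{f+g}=\hat f+\hat g.$$

We also have the following rule.

**(T)** If a free tuple $(f_1,\dots,f_j)$ from $\mathcal T$ determines $f\in\mathcal T$, then $\hat f$ is a function of $\hat f_1,\dots,\hat f_j$.

Indeed, $[w_1+f]$ is a function of $w_1$ and the $[f_i]$, and each $[f_i]$ is a function of $w_1$ and $[w_1+f_i]$. Now set $w_1=0$.

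*Step 3: multiplication operators.* We use an elementary observation. If $\alpha,\beta:G\to G$ and $\alpha(a)+\beta(b)$ depends only on $a+b$, then $\alpha+\alpha(0)$ and $\beta+\beta(0)$ are the same additive map.

Put $\eta=(x_1,\dots,x_p,y_1,\dots,y_p,x_0)$. Let $f$ be a sum of products of at most two elements of $\mathcal B\cup\{x_0\}$. By (T), the functions $\widehat{fz}$, $\widehat{fz'}$ and their sum depend only on $(\eta,z)$, $(\eta,z')$ and $(\eta,z+z')$, respectively. So there is $L_f(\eta)\in\operatorname{End}G$ such that

$$\widehat{fz}=L_f(\eta)z+c_f(\eta),\qquad\widehat{fz'}=L_f(\eta)z'+c'_f(\eta).$$

The map $f\mapsto L_f$ is additive, and $L_1$ is the identity. By (T), $L_f$ and $c_f$ depend only on the coordinates on which $f$ depends.

Let $f,g\in\mathcal B\cup\{x_0\}$. The free tuple $(\eta,z'+gz)$ determines $fz'+fgz$. Fix $\eta$ and $a\in G$. The function $\widehat{z'+gz}$ takes the same value at $(z,z')=(0,0)$ and at $(a,L_ga)$. By (T), so does $\widehat{fz'}+\widehat{fgz}$. Therefore

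$$L_{fg}=L_fL_g.\tag{10}$$

In particular, $L_f(\eta)$ and $L_g(\eta)$ commute.

*Step 4: the ring.* Write $M_i(\eta_i)=L_{\eta_i}$ for the operator of the $i$th coordinate of $\eta$. For $i\neq j$, apply the observation in Step 3 to $\eta_i\eta_j+\eta_iz=\eta_i(\eta_j+z)$. It shows that $\widehat{\eta_i\eta_j}$ is affine in $\eta_j$ with linear part $M_i(\eta_i)$. By symmetry, its value at $(\eta_i,\eta_j)=(a,b)$ is

$$M_i(a)b+M_j(0)a=M_j(b)a+M_i(0)b.$$

So $(M_i(a)+M_i(0))b=(M_j(b)+M_j(0))a$ for all $i\ne j$. There are at least three indices. It follows that

$$a*b=(M_i(a)+M_i(0))b$$

does not depend on $i$, and is symmetric and biadditive. By (10), $M_i(a)$ commutes with $M_j(b)$ for all $a,b$ when $i\ne j$. So the maps $a*{}$ commute with one another, and $*$ is associative.

The term

$$(x_1+x_2)(x_1+x_3)=x_1^2+x_1x_2+x_1x_3+x_2x_3$$

is determined by $(x_1+x_2,x_1+x_3)$. By (T), its transfer vanishes at $x_1=x_2=x_3=a$. Hence

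$$\widehat{x_1^2}(a)=\sum_{1\le i<j\le3}\big(a*a+M_i(0)a+M_j(0)a\big)=a*a.$$

In characteristic two, $x_1^2$ is free and determines $x_1$. By (T), the map $a\mapsto a*a$ is injective. Thus $R=(G,+,*)$ is a finite commutative ring without nonzero nilpotents. Such a ring is a product of fields, say $R=\mathbb K_1\times\dots\times\mathbb K_l$. In particular, it has an identity.

For $f\in\mathcal B$, the operator $L_f$ does not depend on $x_0$, and it commutes with every value of $L_{x_0}$. So it commutes with all multiplications in $R$, and is itself multiplication by an element of $R$. We identify it with that element. Each $L_{x_i}$ and $L_{y_i}$, $1\le i\le p$, is then its own coordinate plus a constant. These elements therefore range independently over $R$.

*Step 5: the identities.* Fix a factor $\mathbb K$ of $R$, and denote the projection to $\mathbb K$ by a bar. Equations (9) and (10) give

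$$\bar L_{f_i}=\bar L_{y_i}\ \text{ for all }i\le j\quad\Longrightarrow\quad\bar L_{\phi(f_1,\dots,f_j)}=\bar L_{\phi(y_1,\dots,y_j)}.\tag{11}$$

Take $f_i=x_i$ first. Then (11) shows that $\bar L_{\phi(y_1,\dots,y_j)}$ depends only on $\bar L_{y_1},\dots,\bar L_{y_j}$. This defines a function $\phi_{\mathbb K}$. For general $f_i$ and given $x_1,\dots,x_p$, we can choose the $y_i$ to satisfy the hypothesis of (11). Hence

$$\bar L_{\phi(f_1,\dots,f_j)}=\phi_{\mathbb K}(\bar L_{f_1},\dots,\bar L_{f_j}).$$

By induction, for $\pi$ and for every subexpression $f$ of $\Sigma$, the element $\bar L_f$ is the value of $f$ in $\mathbb K$ at $(\bar L_{x_1},\dots,\bar L_{x_p})$. If $f=0$ belongs to $\Sigma$, then $f$ is the zero term, so $L_f=0$. Thus $\mathbb K$ satisfies $\Sigma$.

Finally, on a fiber of $(x_1,\dots,x_m)$, the function $[w_1+\pi z]$ induces the same partition as $w_1+L_\pi z$. This is the partition of $w_1$ exactly when $L_\pi=0$, that is, when $\pi$ vanishes in every factor. The count follows. ∎

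### C. Proof of Theorem 4

*The identities.* Choose an integer $m>c$, and run an algorithm that enumerates the rationals greater than $c$. Let $c_d$ be the minimum of $m$ and the numbers listed in its first $d$ steps. Put $b_d=\lceil dc_d\rceil$. Then

$$cd<b_d\le md,\qquad b_d/d\to c.$$

Consider the fields $\mathbb F_{2^d}$ equipped with an $m$-ary function $\pi$ satisfying

$$|\pi^{-1}(0)|=2^{md-b_d}.\tag{12}$$

This class is recognizable in polynomial time from the operation tables. Fagin's theorem [18] states that every isomorphism-closed class of finite structures in NP is defined by an existential second-order sentence. Skolemize such a sentence for our class, and represent its quantified relations as zero sets of functions. Put the resulting universal sentence in conjunctive normal form.

Add a function symbol $\operatorname{inv}$ with the identity $x(1+x\operatorname{inv}(x))=0$. In a field of characteristic two, a clause $\bigvee_i(f_i=0)\vee\bigvee_j(g_j\ne0)$ is then equivalent to

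$$\prod_if_i\prod_j\big(1+g_j\operatorname{inv}(g_j)\big)=0.$$

We obtain a finite set $\Sigma$ of identities. A pair $(\mathbb F_{2^d},\pi)$ satisfies (12) exactly when the other symbols have an interpretation satisfying $\Sigma$.

*The standard models.* For each $d$, put $\mathbb F=\mathbb F_{2^d}$ and $v=2^d$. Choose an additive subgroup $K\le\mathbb F^m$ of index $2^{b_d}$. Let $\pi$ be $0$ on $K$ and $1$ elsewhere, and interpret the other symbols so that $\Sigma$ holds. With these interpretations, take $k$ and $\mathcal Y$ from Subsection B. Define

$$\mathcal P=(\mathbb F^m)^3/\{(e,e,e):e\in K\},\qquad\Omega_d=\mathcal P\times\mathbb F^{k-m}.$$

Then $|\Omega_d|=v^{k+m}2^{b_d}$.

The images $H_1,H_2,H_3$ of the three factors in $\mathcal P$ have order $v^m$, and any two intersect trivially. Let $P:\Omega_d\to\mathcal P$ be the projection, and let $Q_i$ be the coset $P+H_i$. Any two of the $Q_i$ determine $P$, and

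$$I(Q_i;Q_j)=b_d\qquad(i\ne j).\tag{13}$$

In each coset of $H_3$, choose a representative $(e_1,e_2,0)$. Write the elements of that coset as $(e_1,e_2,(x_1,\dots,x_m))$. The factor $\mathbb F^{k-m}$ supplies the remaining coordinates of Subsection B. Each fiber of $Q_3$ is thus identified with $\mathbb F^k$, and terms become functions on $\Omega_d$. The class of $(x_1,\dots,x_m)$ modulo $K$ is constant on the cosets of $H_1$ and on those of $H_2$. Hence $\pi$ is a function of $Q_1$ and also of $Q_2$.

*The specification.* Let $J$ index the following variables:

- $Q_1,Q_2,Q_3$;
- $(Q_3,f_1,\dots,f_j)$ for each free tuple from $\mathcal Y$, among which is $P=(Q_3,x_1,\dots,x_m)$;
- $W_i=(Q_i,w_1)$, $\ W'_i=(Q_i,w_1+\pi z)$ and $T_i=(Q_i,w_1,z)$, for $i=1,2$.

Call a nonempty set of these variables *regular* if, in every $\Omega_d$, all its joint fibers have size $2^{d\delta}$, for an integer $\delta$ independent of $d$. Let $\Delta$ consist of the nonempty sets all of whose nonempty subsets are regular, with these values of $\delta$. It contains all singletons, so this is a specification, and each $\Omega_d$ is a model.

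Directly from the definitions, $\Delta$ contains the following sets:

1. $\{Q_3,(Q_3,f_1),\dots,(Q_3,f_j),(Q_3,f_1,\dots,f_j)\}$ for each free tuple, and $\{(Q_3,f),(Q_3,f_1,\dots,f_j)\}$ when the tuple determines a free $f\in\mathcal Y$;
2. $\{Q_1,Q_2,Q_3,P\}$;
3. $\{P,W_i,(Q_3,w_1)\}$ and $\{P,W'_i,(Q_3,w_1+\pi z)\}$;
4. $\{Q_i,P,T_i\}$, $\{W_i,T_i\}$ and $\{W'_i,T_i\}$.

Inside a member of $\Delta$, functional dependences and conditional independences with a nonempty condition are read off from $\delta$. They therefore hold in every model if they hold in the standard ones.

**Claim 3.** *Every model of order $v$ has $|\Omega|>v^{k+m+c}$.*

*Proof of Claim 3.* Call the fibers of $P$ *positions*. Each position has $v^{k-m}$ points, and each fiber of a $Q_i$ consists of $v^m$ positions. By 1), each fiber of $Q_3$ is a realization of $\mathcal Y$ of order $v$. Call a position *special* if $[w_1]$ and $[w_1+\pi z]$ induce the same partition on it.

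Fix a fiber of $Q_3$, and let the fields given by Lemma 6 have orders $2^{d_i}$. By (12), the fraction of special positions in this fiber is $\prod_i2^{-b_{d_i}}$. Since $\sum_id_i=\log v$ and $b_{d_i}>cd_i$, this fraction is positive and less than $v^{-c}$. The same is then true of the fraction of special positions in the whole model.

Let $i\in\{1,2\}$. By 3), a position is special exactly when $W_i$ and $W'_i$ induce the same partition on it. By 4), both are functions of $T_i$, and $T_i$ is independent of $P$ given $Q_i$. So all positions in one fiber of $Q_i$ carry the same set of values of $T_i$. They are therefore all special or all not special.

Start from one special position. Its fiber of $Q_1$ contains $v^m$ special positions. By 2), these lie in distinct fibers of $Q_2$, each of which contains $v^m$ special positions. So there are at least $v^{2m}$ special positions, and hence more than $v^{2m+c}$ positions in all. ∎

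Apply Lemma 5 to this specification. In $\Omega_d$, every variable determines one of the $Q_i$. By (13), the least mutual information is $b_d$, and it is attained at $\{Q_1,Q_2\}\in\Delta$. Part 2) of the lemma gives $\kappa=k+m$.

By part 1), all the points $(d,b_d)$ are entropic. By Theorem 3, the slope of $F$ is at most $\lim b_d/d=c$. By part 3) and Claim 3, every quasi-uniform point with $a>0$ has $b>ca$. So the slope equals $c$, and the origin is the only entropic point with $b=ca$. Theorem 3 now gives the stated region. ∎
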